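# Clustered Linear Contextual Bandits with the Wrong Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Deng, Mamakos and Song for clustered linear contextual bandits with knapsacks groups its arms with the classifier-Lasso, and it is told the number $C$ of clusters. We determine what this estimator does when it is given $L>C$ centers. For $L\le 2C$, the surplus centers settle on the $L-C$ heaviest clusters, and almost every arm of those clusters is left without a label. The two centers of such a cluster are exactly equal if the spatial sign covariance of the estimation noise has largest eigenvalue below $1/2$, and they separate if it is above $1/2$. For spherical noise they are equal from dimension three on. In that case one overspecified fit reveals $C$ and the true partition, and under the original sampling design its centers converge at the oracle rate. The main tool is an inequality that decides, for any distribution, whether its mean globally minimizes the expected product of the distances to two points. We also locate the centers for every $L>2C$, and we find the sharp threshold below which a rare cluster is missed even when $L=C$.

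## 1 Introduction

When a bandit problem has many arms, it is attractive to divide them into a few groups and learn one model per group. Deng, Mamakos and Song [DMS23] do this for linear contextual bandits with knapsacks. They sample $N$ arms, play each of them $n$ times, and cluster them once. For this step they use the classifier-Lasso of Su, Shi and Phillips [SSP16]. That method gives each arm its own parameter $\beta_a$ and adds the penalty $\lambda\prod_l\|\beta_a-\alpha_l\|$, where the centers $\alpha_l$ are optimized too. An arm receives a label when its parameter lands exactly on a center.

The number of centers is set to the true number $C$ of clusters. An advertiser will seldom know how many customer segments there are, and the usual precaution is to allow a few too many. For estimators of $k$-means type this is known to be fairly safe, because the surplus centers only subdivide true clusters [LSZZ20]. A product penalty is different: a second center near a cluster changes the shape of the penalty for all of its arms. This leads to the question:

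> *What does the clustering step return when it is given too many centers?*

We answer this for the global minimizer, which is how [DMS23] define the step.

1. **Whole clusters lose their labels.** For $C<L\le2C$, the $L-C$ heaviest clusters get two centers each, and only $o(N)$ of their arms are labeled. The other clusters are recovered exactly. For $L\ge 2C$ almost no arm is labeled (Theorem 5.1).

2. **The two centers may be exactly equal.** This is decided by whether one eigenvalue of the noise distribution is below or above $1/2$. Below, the centers coincide and have error $O_P((Nn)^{-1/2}+n^{-1})$. Above, they lie at distance of order $n^{-1/2}$ from each other (Theorem 5.2).

3. **Beyond $2C$, centers can appear where there are no arms.** With $2C+1$ centers, one of them converges to a weighted geometric median of the true parameters (Theorem 5.3).

4. **The same effect occurs with the correct $C$.** A large cluster takes the center of a rare cluster of proportion $p_{\min}$ when $n\lambda p_{\min}$ is below an explicit constant, and does not when it is above (Theorem 5.4).

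The mechanism is simple. Near a single center the penalty has a kink, which pulls every arm of the cluster onto the center at a cost of order $1/n$ per arm. Near two centers the penalty is quadratic, so the arms barely move and pay only order $\lambda/n$. A spare center therefore goes where it removes the most expensive kink. Its exact position then solves a two-center problem, for which we prove a global optimality criterion (Theorem 4.2).

For the bandit problem, using the labels as they are can give linear regret. When the centers coincide, assigning each arm to its nearest center restores the true partition. The resources can help here, because fitting them together with the reward raises the dimension of the noise.

### 1.1 Related Work

Bandits with knapsacks were introduced in [BKS18] and given linear contexts in [AD16]. Online clustering of bandits [GLZ14] groups users by deleting edges of a graph, and needs no number of clusters.

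The classifier-Lasso classifies consistently when $L=C$ and all clusters have proportional size [SSP16]. The case $L=C$ of Theorem 5.1 is a version of that result. Recent extensions also prove classification consistency for the correct number of clusters [LSZ26]. That number is chosen separately, by an information criterion [SSP16] or by tests [LS17]. Fusion penalties estimate it directly [Meh23]. Consistent estimation of $C$ is thus not new. Our subject is the overspecified estimator itself.

The closest results concern grouped least squares [LN12, BM15] and related $M$-estimators. With too many groups these remain consistent [LSZZ20]. The best rate we know of is a squared error of $n^{-1+\epsilon}$ [Cyt20], which does not improve with $N$. Theorem 5.2 gives an overspecified estimator whose error does improve with $N$, together with a sharp condition for this. For rare groups, [Nis25] gives sufficient conditions under which least squares is consistent. Theorem 5.4 gives a two-sided threshold for the classifier-Lasso.

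The eigenvalue threshold $1/2$ has appeared in fuzzy $c$-means. Yu, Cheng and Huang [YCH04] use the same matrix to decide whether placing all prototypes at the mean is *locally* stable. A product of two distances is a limit of their rescaled objective, so the local part of Theorem 4.2 is essentially theirs. We prove that for this product the criterion is *global*, for every distribution. The eigenvalue comparison in Lemma 4.3 is known [DTV16].

### 1.2 Organization

Section 2 defines the model and the estimator, and Section 3 collects the basic lemmas. Section 4 treats the two-center problem. The main theorems are in Section 5, and their consequences for the bandit algorithm are in Section 6. Section 7 discusses limitations. All proofs are in the appendix.

## 2 Problem Definition and Notation

We write $[N]=\{1,\dots,N\}$ and $\|x\|_A^2=x^\top Ax$. Other norms are Euclidean or operator norms. We put $\hat z=z/\|z\|$ for $z\ne0$, and $\hat 0=0$.

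We condition on the $N$ sampled arms, each of which is played $n$ times. In [DMS23] these numbers are called $N_{\mathcal S}$ and $T_0$. Arm $a$ belongs to cluster $c(a)\in[C]$, and cluster $c$ is a set $\mathcal G_c$ of $N_c\ge1$ arms.

A play reveals a context $x\in[0,1]^m$ and a response $y\in[0,1]^k$. For $k=1$ the response is the reward, as in [DMS23]. We also allow $k=d+1$, where it includes the consumption of the $d$ resources. Put $q=mk$.

**Assumption 2.1 (Linearity).** Plays are independent, and all contexts have the same law. In cluster $c$,
$$y=\Theta_c^\top x+g,\qquad \mathbb E[g\mid x]=0,$$
and the law of $(x,g)$ depends only on $c$. The vectors $\mu_c=\operatorname{vec}\Theta_c\in\mathbb R^q$ are distinct. The matrices $\Sigma=\mathbb E[xx^\top]$ and $V_c=\operatorname{Cov}(g\otimes x)$ are positive definite.

**Assumption 2.2 (Rates).** The laws above and the numbers $C,L$ are fixed, while
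$$N\to\infty,\qquad \lambda\to0,\qquad n\lambda^2/\log N\to\infty .$$

**Assumption 2.3 (Proportions).** $N_c/N\to p_c$ for every $c$. Except in Theorem 5.4, all $p_c$ are positive.

The design of [DMS23] has $n=N$ and satisfies Assumption 2.2. The assumption also permits $n$ to be only slightly larger than $\log N$.

Let $b_a\in\mathbb R^q$ be the least squares estimate from the plays of arm $a$, and let $H_a=I_k\otimes\frac1n\sum xx^\top$, summed over those plays. Up to an additive constant, the classifier-Lasso objective with $L$ centers is
$$Q=\frac1N\sum_{a\in[N]}f_a,\qquad f_a=\tfrac12\|\beta_a-b_a\|_{H_a}^2+\lambda P(\beta_a),\qquad P(\beta)=\prod_{l\in[L]}\|\beta-\alpha_l\|. \tag{1}$$

A global minimizer exists when all $H_a$ are invertible. Indeed, $Q$ is coercive in $\beta$, and projecting the centers onto the convex hull of the $\beta_a$ does not increase it. From now on $(\beta,\alpha)$ is a global minimizer.

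**Definition 2.4.** Arm $a$ is *labeled* if $\beta_a=\alpha_l$ for some $l$. Cluster $c$ is *recovered* if some center, distinct from all other centers, equals $\beta_a$ for exactly the arms $a\in\mathcal G_c$. It is *lost* if only $o_P(N)$ of its arms are labeled.

The conclusions of Sections 5 and 6 about minimizers hold with probability tending to one, simultaneously for all global minimizers.

### 2.1 Benchmark

We compare the centers with the estimator that knows the partition,
$$\mu_c^{\rm or}=\Big(\sum_{a\in\mathcal G_c}H_a\Big)^{-1}\sum_{a\in\mathcal G_c}H_ab_a=\mu_c+O_P\big((Nn)^{-1/2}\big).$$
Let $H=I_k\otimes\Sigma$. The rescaled error of a single arm of cluster $c$ has limiting covariance $\Omega_c=H^{-1}V_cH^{-1}$. We write $Z_c\sim\mathcal N(0,\Omega_c)$.

**Definition 2.5 (Weight).** The weight of cluster $c$ is $w_c=\frac12p_c\operatorname{tr}(H\Omega_c)$.

If $\operatorname{Cov}(g\mid x)=\sigma^2I$ in every cluster, then $w_c=\frac12\sigma^2q\,p_c$, and the heaviest clusters are the largest ones.

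## 3 Preliminaries

This section removes the randomness from the problem, and then computes what a cluster costs with zero, one or two centers.

### 3.1 Regular Data

Put $z_a=\sqrt n\,(b_a-\mu_{c(a)})$ and $\varepsilon=\sqrt{(\log N)/n}$. By Assumption 2.2, $\varepsilon=o(\lambda)$.

**Definition 3.1.** A deterministic sequence of data sets with $N\to\infty$ is *regular* if the following hold.

- **(R1)** $\max_a\|b_a-\mu_{c(a)}\|+\max_a\|H_a-H\|=O(\varepsilon)$.
- **(R2)** If $p_c>0$, the empirical law of $(z_a)_{a\in\mathcal G_c}$ converges weakly to $\mathcal N(0,\Omega_c)$.
- **(R3)** $\sum_a\|z_a\|^i=O(N)$ for every $i\ge 1$, and $\sum_a\|H_a-H\|^2=O(N/n)$.

**Lemma 3.2.** Every subsequence of values of $N$ has a further subsequence along which the data are almost surely regular.

Suppose a claim failed with probability bounded away from zero along a subsequence. By Lemma 3.2, it would then fail at every index of some regular sequence, for some choice of minimizers. It therefore suffices to fix a regular sequence with its minimizers and prove the claim along a subsequence. This covers $o_P$ bounds. It also covers $O_P$ bounds, by taking as failure that the quantity exceeds an arbitrary divergent sequence.

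In particular, we may assume that each center converges in $\mathbb R^q\cup\{\infty\}$. We let $r_c$ be the number of centers that converge to $\mu_c$.

### 3.2 The Cost of a Cluster

Define $J_c=\frac nN\sum_{a\in\mathcal G_c}f_a$, so that $nQ=\sum_cJ_c$. The next two lemmas concern regular data.

**Lemma 3.3 (Costs).**

a) If $r_c=0$, then $\liminf\min_{a\in\mathcal G_c}f_a/\lambda\ge\prod_l\|\mu_c-\lim\alpha_l\|>0$.

b) If $r_c\ge1$, then $\max_{a\in\mathcal G_c}\|\beta_a-\mu_c\|\to0$.

c) If $r_c=1$ and $\min_{a\in\mathcal G_c}f_a=o(\lambda^2)$, then eventually every $\beta_a$ with $a\in\mathcal G_c$ equals the center that converges to $\mu_c$. Moreover, $\liminf J_c\ge w_c$.

d) Consider trial points of (1) with bounded centers. If one center is at $\mu_c$ and $\beta_a=\mu_c$ on $\mathcal G_c$, then $J_c\to w_c$. If at least two centers are at $\mu_c$ and $\beta_a=b_a$ on $\mathcal G_c$, then $J_c=O(\lambda)$.

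**Lemma 3.4 (Cheap clusters are lost).** Suppose $p_c>0$ and $J_c\to0$. Put $\zeta_a=\sqrt n\,(\beta_a-\mu_c)$.

a) We have $\sum_{a\in\mathcal G_c}\|\zeta_a-z_a\|^2=o(N)$. The empirical law of $(\zeta_a)_{a\in\mathcal G_c}$ converges weakly to $\mathcal N(0,\Omega_c)$, and $\|\zeta\|^2$ is uniformly integrable under these laws.

b) Cluster $c$ is lost.

c) There are constants $\eta,M>0$ such that eventually at least half of the arms of $\mathcal G_c$ satisfy $\|\zeta_a\|\le M$ and $\min_l\|\beta_a-\alpha_l\|\ge\eta/\sqrt n$.

## 4 When Two Centers Coincide

In this section we fix all variables of (1) except two centers. What remains is to minimize
$$F_\nu(u,v)=\mathbb E_{b\sim\nu}\big[\|b-u\|\,\|b-v\|\big]$$
for a weighted empirical measure $\nu$. On the diagonal $u=v$, the minimum is at the mean. We ask when leaving the diagonal helps.

**Definition 4.1.** Let $\nu$ be a probability measure with mean $\bar b$. Its *spatial sign covariance* is $S(\nu)=\mathbb E[\hat z\hat z^\top]$, where $z=b-\bar b$. We write $s(\nu)$ for its largest eigenvalue, and $s(\Omega)$ for $s(\mathcal N(0,\Omega))$.

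**Theorem 4.2.** Let $\nu$ be any probability measure on $\mathbb R^q$ with finite second moment. For all $u,v$,
$$F_\nu(u,v)\ \ge\ F_\nu(\bar b,\bar b)+\big(1-2s(\nu)\big)\,\|u-\bar b\|\,\|v-\bar b\|. \tag{2}$$
The point $(\bar b,\bar b)$ is a global minimizer if and only if $s(\nu)\le1/2$. If $s(\nu)<1/2$ and $\nu$ is not carried by a line, it is the only global minimizer.

No symmetry is assumed, so the theorem applies to a finite sample. This is why the centers in Theorem 5.2 are equal, rather than merely close. By contrast, the two optimal centers of $2$-means differ for every measure other than a point mass.

**Lemma 4.3.** For positive definite $\Omega$,
$$1/q\le s(\Omega)\le\|\Omega\|/\operatorname{tr}\Omega .$$
The first inequality is strict unless $\Omega$ is a multiple of the identity.

Thus $s(\Omega)>1/2$ when $q=1$, and when $q=2$ and $\Omega$ is not spherical. On the other hand, $s(\Omega)<1/2$ whenever the effective rank $\operatorname{tr}\Omega/\|\Omega\|$ exceeds $2$.

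## 5 The Output of the Clustering Step

We now state the main results, beginning with the labels.

**Theorem 5.1 (Labels).**

a) If $L<C$, at least $C-L$ clusters are lost.

b) If $C\le L\le2C$, there is a set $\mathcal D$ of $L-C$ clusters, of largest total weight among sets of that size, with the following properties. Each cluster in $\mathcal D$ has two centers within $o_P(1)$ of its parameter, and is lost. Each other cluster has one such center, and is recovered.

c) If $L\ge2C$, all clusters are lost.

So $L=C$ is the only fixed number of centers for which all arms are labeled. We call the clusters in $\mathcal D$ *doubled*.

**Theorem 5.2 (Coincidence or splitting).** Let $C<L\le2C$. The center of each cluster $c\notin\mathcal D$ equals $\mu_c^{\rm or}+O_P(\lambda/n)$. For $c\in\mathcal D$, let $u,v$ be its two centers.

a) If $s(\Omega_c)<1/2$, then
$$u=v=\mu_c^{\rm or}+O_P(1/n).$$
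An arm of this cluster can be labeled only if $b_a=u$.

b) If $s(\Omega_c)>1/2$, then $\sqrt n\,\|u-v\|$ lies between two positive constants that depend only on $\Omega_c$.

In case a), the common center attains the oracle rate if $N=O(n)$, and it has the oracle's limit distribution if $N=o(n)$. Under the design $n=N$, the error is $O_P(1/N)$ in case a). In case b), at least one of the two centers has error at least a constant times $1/\sqrt N$.

The next theorem describes what happens after every cluster has been doubled.

**Theorem 5.3 (Many centers).** Let $L=rC+j$ with $r\ge2$ and $0\le j<C$. Define
$$\kappa_c=\min_{U_1,\dots,U_r}\mathbb E\prod_{l=1}^r\|Z_c-U_l\|,\qquad A_c=p_c\,\kappa_c\prod_{c'\ne c}\|\mu_c-\mu_{c'}\|^r>0 .$$

a) The centers can be numbered so that $r$ of them lie within $o_P(1)$ of each $\mu_c$, and the remaining $j$-tuple lies within $o_P(1)$ of the set of minimizers of
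$$\Psi(\gamma_1,\dots,\gamma_j)=\sum_cA_c\prod_{l=1}^j\|\mu_c-\gamma_l\| .$$

b) If $j=0$, $q\ge3$ and $\Omega_c$ is a multiple of the identity, the $r$ centers near $\mu_c$ are equal.

For $j=1$, the last center approaches a weighted geometric median. For example, take three clusters with equal $p_c$ and $\Omega_c$ at the corners of an equilateral triangle. The seventh center then converges to the middle of the triangle. Hence the range $L\le2C$, in which every center estimates a true parameter, cannot be extended in general. When $C=1$, part b) shows that spherical noise in dimension at least three gives one distinct center for every $L$.

Doubling a large cluster can also be worth more than serving a small one.

**Theorem 5.4 (A rare cluster).** Let $L=C\ge2$. Suppose that $p_c>0$ for $c<C$, that $p_C=0$, and that $n\lambda N_C/N\to\tau\in[0,\infty]$. Put
$$P_0=\prod_{c<C}\|\mu_C-\mu_c\|,\qquad\tau^*=\max_{c<C}\frac{w_c}{P_0\,\|\mu_C-\mu_c\|}.$$
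If $\tau>\tau^*$, all clusters are recovered. If $\tau<\tau^*$, no arm of cluster $C$ is labeled, and one of the large clusters receives two centers and is lost.

For instance, $n=N$ and $\lambda=n^{-1/3}$ satisfy the rate conditions of [DMS23], yet a cluster of proportion $n^{-3/4}$ gives $\tau=0$. The classification guarantee imported there from [SSP16] therefore does not hold uniformly in $p_{\min}$.

## 6 Algorithm

We return to the bandit problem. In each of $T$ periods the learner sees independent contexts for all arms and plays at most one arm. The first $Nn$ periods collect the data for (1). Regret is measured against the best static policy that knows the parameters and the partition.

Say that the learner *relies on the labels* if it later treats the unlabeled arms symmetrically: given the past, permuting their current contexts permutes their probabilities of being played. This covers discarding these arms. It also covers pooling them as one more cluster and breaking ties uniformly.

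**Proposition 6.1.** There is an instance with $C=2$, $m=3$, and all arms sampled, on which every learner that clusters on rewards with $L=4$ and relies on the labels has expected regret at least $(1/6-o(1))\,T$, for all $T\ge Nn$.

Theorem 5.2 suggests the following replacement for the clustering step.

**Algorithm 1** (clustering with a guess $L$)

1. Play each sampled arm $n$ times.
2. Minimize (1) with $L$ centers.
3. Assign each arm $a$ to the center nearest to $\beta_a$, breaking ties by the smallest index.
4. Pass the nonempty groups to the bandit algorithm.

Let $\mathrm{RSS}_L$ be the mean squared residual over the $Nn$ plays, after least squares is refitted in each group.

**Corollary 6.2.** Let $C<L\le2C$.

a) If $s(\Omega_c)<1/2$ for all $c$, Algorithm 1 returns the true partition into $C$ groups.

b) If $s(\Omega_c)>1/2$ for all $c$, it returns $L$ groups that refine the true partition. Moreover, $\mathrm{RSS}_C-\mathrm{RSS}_L\ge\kappa/n$ for a constant $\kappa>0$.

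In case a), the bandit algorithm receives the same partition as if $C$ were known, with no extra plays and no merging threshold. In case b), a criterion $\mathrm{RSS}_L+\rho L$ or $\log\mathrm{RSS}_L+\rho L$ prefers $C+1$ to $C$ whenever $n\rho\to0$. This includes $\rho\asymp(Nn)^{-1/2}$ when $N/n\to\infty$.

Using the resources can move an instance from case b) to case a). If $\operatorname{Cov}(g\mid x)=\Gamma_c$, then $\Omega_c=\Gamma_c\otimes\Sigma^{-1}$, and effective ranks multiply. Suppose the reward and the $d$ resources have uncorrelated noises of equal variance, so that $\Gamma_c=\sigma_c^2I_{d+1}$ when they are fitted together. By Lemma 4.3, case a) then holds for *every* $\Sigma$ as soon as $d\ge2$, or $d=1$ and $m\ge2$.

Finally, suppose that no guess within a factor of two is available. One can try $L=1,2,\dots$ on the same data and stop when every arm is labeled. By Theorem 5.1, this returns $C$ and the true partition in every dimension.

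## 7 Discussion

A surplus center in the classifier-Lasso switches off the classification of an entire cluster. Whether it also splits that cluster is decided by the spatial sign covariance of the noise.

Our results concern global minimizers. They do not describe iterative solvers that may stop elsewhere. Theorem 5.2 leaves open the boundary $s(\Omega_c)=1/2$, which contains spherical noise in the plane. For three or more centers on one cluster, we prove coincidence only for spherical noise and $L$ divisible by $C$. A necessary and sufficient condition in that case remains open.

# Appendix

Appendix A records two elementary tools. Appendices B to E contain the proofs for Sections 3 to 6, in order.

## A Probability Tools

The first fact is standard.

**Fact A.1.** Let $\nu_N\to\nu$ weakly, and let $\phi_N\to\phi$ locally uniformly, with $\phi$ continuous. If $\phi_N\ge0$, then $\liminf\int\phi_N\,d\nu_N\ge\int\phi\,d\nu$. If the $|\phi_N|$ are uniformly integrable under the $\nu_N$, the integrals converge.

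**Fact A.2.** Let $Z$ be a nondegenerate Gaussian vector. The function $U\mapsto\mathbb E\prod_{l=1}^r\|Z-U_l\|$ has a positive minimum, and its set of minimizers is compact.

*Proof.* Every ball of radius $\eta$ has Gaussian measure $O(\eta^q)$, uniformly in its center. So there are $\eta,M>0$ such that, for every $U$, with probability at least $1/2$ we have $\|Z\|\le M$ and $\min_l\|Z-U_l\|\ge\eta$. The function is therefore at least $\frac12\eta^{r-1}\max\{\eta,\ \max_l\|U_l\|-M\}$. It is also continuous. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 3.2

Let $\psi_a=n^{-1/2}\sum g\otimes x$, summed over the plays of arm $a$, so that $z_a=H_a^{-1}\psi_a$. Each entry of $H_a-H$ and of $n^{-1/2}\psi_a$ is an average of $n$ independent centered variables in $[-1,1]$. By Hoeffding's inequality, it exceeds $2\varepsilon$ in absolute value with probability at most $2N^{-2}$. A union bound and the Borel–Cantelli lemma give (R1) along any subsequence with $\sum1/N<\infty$.

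Hoeffding's inequality also bounds every moment of $\psi_a$ and of $\sqrt n(H_a-H)$, uniformly in $n$. The arms are independent. By Chebyshev's inequality, the averages of $\|\psi_a\|^i$ and of $n\|H_a-H\|^2$ over all arms differ from their expectations by $o_P(1)$.

If $p_c>0$, the same holds for the average over $\mathcal G_c$ of a bounded continuous function of $\psi_a$. By the central limit theorem, its expectation converges to the integral under $\mathcal N(0,V_c)$.

Take a countable convergence-determining family of such functions. A diagonal argument gives a subsequence along which all these convergences are almost sure. Since $\max_a\|H_a^{-1}-H^{-1}\|\to0$, we obtain (R2) and (R3). ∎

### B.2 Proof of Lemma 3.3

By (R1), the eigenvalues of all $H_a$ eventually lie between two positive constants. Note also that each $\beta_a$ minimizes $f_a$ given the centers.

a) Along any sequence of arms of $\mathcal G_c$ with $f_a/\lambda$ bounded, we have $\beta_a\to\mu_c$. Hence $f_a/\lambda\ge P(\beta_a)\to\prod_l\|\mu_c-\lim\alpha_l\|$.

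b) Let $u$ be a center that converges to $\mu_c$. Comparing $\beta_a$ with $u$ gives
$$f_a\le\tfrac12\|u-b_a\|_{H_a}^2. \tag{3}$$
The right side tends to zero uniformly on $\mathcal G_c$, and the claim follows from (R1).

c) By b), there is a constant $c_0>0$ such that eventually $P(\beta_a)\ge c_0\|\beta_a-u\|$ on $\mathcal G_c$. An arm with $f_a=o(\lambda^2)$ therefore has $\|\beta_a-b_a\|=o(\lambda)$ and $\|\beta_a-u\|=o(\lambda)$. Since $\varepsilon=o(\lambda)$, it follows that $\|u-\mu_c\|=o(\lambda)$, and then that $\max_{a\in\mathcal G_c}\|H_a(u-b_a)\|=o(\lambda)$.

Convexity of the quadratic term now gives, for every $a\in\mathcal G_c$,
$$f_a\ge\tfrac12\|u-b_a\|_{H_a}^2+\big(c_0\lambda-o(\lambda)\big)\|\beta_a-u\| .$$
Together with (3), this forces $\beta_a=u$.

The bound on $J_c$ is trivial if $p_c=0$. Otherwise regularity gives
$$\frac1{2N}\sum_{\mathcal G_c}\|z_a\|^2_{H_a}\to w_c,\qquad\frac1N\sum_{\mathcal G_c}H_az_a\to0,\qquad\frac1N\sum_{\mathcal G_c}H_a\to p_cH. \tag{4}$$
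Therefore $J_c\ge\min_U\frac1{2N}\sum_{\mathcal G_c}\|U-z_a\|^2_{H_a}\to w_c$.

d) The first claim is the first limit in (4). That limit also holds when $p_c=0$, because
$$\frac1N\sum_{\mathcal G_c}\|z_a\|^2\le\Big(\frac{N_c}N\Big)^{1/2}\Big(\frac1N\sum_a\|z_a\|^4\Big)^{1/2}\to0 .$$
For the second claim, $f_a=\lambda P(b_a)=O(\lambda\|z_a\|^2/n)$, and (R3) applies. ∎

### B.3 Proof of Lemma 3.4

The quadratic term of $f_a$ gives $\frac1N\sum_{\mathcal G_c}\|\zeta_a-z_a\|^2=O(J_c)\to0$. With (R2) and (R3), this proves a).

Pass to a subsequence along which each rescaled center $U_l=\sqrt n(\alpha_l-\mu_c)$ converges in $\mathbb R^q\cup\{\infty\}$. Consider the fraction of arms of $\mathcal G_c$ with $\|\zeta_a-U_l\|\le\eta$. If $U_l\to\infty$, it tends to zero by tightness. Otherwise its upper limit is at most the Gaussian measure of a closed ball of radius $2\eta$. That measure is $O(\eta^q)$, with a constant depending only on $\Omega_c$.

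Sum over the $L$ centers. Letting $\eta\to0$ proves b). Taking $\eta$ small and $M$ large proves c). ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.2

Translate so that $\bar b=0$. We first show that for any $u,v$ there is a unit vector $h$ such that, for all $z$,
$$\|z-u\|\,\|z-v\|\ \ge\ \|z\|^2-z^\top(u+v)+\|u\|\|v\|\big(1-2(h^\top\hat z)^2\big). \tag{5}$$
If $z=0$, this is an equality. If $u=0$ or $v=0$, it is the Cauchy–Schwarz inequality.

Otherwise let $\theta_u,\theta_v\in[0,\pi]$ be the angles that $u$ and $v$ make with $z$. Then $\|z-u\|$ is the length of the planar vector $(\|z\|-\|u\|\cos\theta_u,\ \|u\|\sin\theta_u)$, and likewise for $v$. Cauchy–Schwarz in the plane gives
$$\|z-u\|\,\|z-v\|\ge\|z\|^2-z^\top(u+v)+\|u\|\|v\|\cos(\theta_u-\theta_v).$$
If $\hat u=\hat v$, the cosine is $1$ and any $h$ will do.

If $\hat u\ne\hat v$, let $h$ be the unit vector along $\hat u-\hat v$. The reflection $R=I-2hh^\top$ exchanges $\hat u$ and $\hat v$, so $\theta_v$ is the angle between $u$ and $Rz$. By the triangle inequality for angles, $|\theta_u-\theta_v|$ is at most the angle between $z$ and $Rz$. Hence
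$$\cos(\theta_u-\theta_v)\ge\hat z^\top R\hat z=1-2(h^\top\hat z)^2 .$$
This proves (5). The vector $h$ does not depend on $z$, so taking expectations gives (2). In particular, $(0,0)$ is a global minimizer when $s(\nu)\le1/2$.

Suppose that $s(\nu)<1/2$ and that $\nu$ is not carried by a line. By (2), every minimizer has $u=0$ or $v=0$. Say $v=0$ and $u\ne0$. The inequality $\|z\|\|z-u\|\ge z^\top(z-u)$ is strict for $z\notin\mathbb Ru$, and this event has positive probability. Thus $F_\nu(u,0)>F_\nu(0,0)$, which proves uniqueness.

Finally, suppose $s(\nu)>1/2$, and let $h$ be a top unit eigenvector of $S(\nu)$. For $t>0$,
$$\|z-th\|\,\|z+th\|=\Big(\|z\|^4+2t^2\|z\|^2\big(1-2(h^\top\hat z)^2\big)+t^4\Big)^{1/2}.$$
This differs from $\|z\|^2$ by at most $t^2$. By dominated convergence,
$$\lim_{t\to0}\frac{F_\nu(th,-th)-F_\nu(0,0)}{t^2}=1-2s(\nu)<0 .$$
So $(0,0)$ is not a minimizer, and neither is any other point of the diagonal. ∎

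### C.2 Proof of Lemma 4.3

Let $\omega_1\ge\dots\ge\omega_q$ be the eigenvalues of $\Omega$, and let $\xi_1,\dots,\xi_q$ be independent standard Gaussians. Put $Y=\sum_i\omega_i\xi_i^2$. By sign symmetry, $S$ is diagonal in the eigenbasis of $\Omega$. Its entries $s_i=\mathbb E[\omega_i\xi_i^2/Y]$ sum to $1$.

Fix $i>1$, and let $Y'$ be $Y$ with $\xi_1$ and $\xi_i$ exchanged. Then
$$s_i=\mathbb E[\omega_i\xi_1^2/Y']\le\mathbb E[\omega_1\xi_1^2/Y]=s_1,$$
because $\omega_iY\le\omega_1Y'$. The inequality is strict if $\omega_i<\omega_1$. This gives the lower bound and its equality case.

The same exchange gives
$$\frac{s_i}{\omega_i}-\frac{s_1}{\omega_1}=\frac{\omega_1-\omega_i}2\,\mathbb E\Big[\frac{(\xi_1^2-\xi_i^2)^2}{YY'}\Big]\ge0 .$$
Hence $1=\sum_is_i\ge s_1\operatorname{tr}\Omega/\omega_1$. ∎

## D Proofs for Section 5

We work along a regular sequence with convergent centers, as explained after Lemma 3.2.

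### D.1 Proof of Theorem 5.1

a) Let $\Delta$ be the smallest distance between two of the $\mu_c$. Taking $\beta_a=b_a$ and bounded centers shows that $Q=O(\lambda)$. Hence only $O(\lambda N)$ arms have $\|\beta_a-\mu_{c(a)}\|>\Delta/3$. At least $C-L$ clusters have no center within $\Delta/3$ of their parameter. Every labeled arm of such a cluster is one of those $O(\lambda N)$ arms.

b) Let $w^*$ be the sum of the $2C-L$ smallest weights. Place one center on each of the corresponding parameters and two on each of the others. Lemma 3.3 d) gives
$$\limsup\sum_cJ_c\le w^*. \tag{6}$$

If some $r_c$ were $0$, Lemma 3.3 a) would make $J_c$ at least a constant times $n\lambda$, which tends to infinity. So every $r_c\ge1$. By (6), every cluster contains an arm with $f_a=O(1/n)=o(\lambda^2)$. Lemma 3.3 c) thus applies to each cluster with $r_c=1$, and
$$\sum_{c:\,r_c=1}w_c\le w^*.$$

Since $\sum_cr_c\le L$, at least $2C-L$ clusters have $r_c=1$. All weights are positive, so there are exactly $2C-L$ of them, and their total weight is $w^*$. Let $\mathcal D$ consist of the other $L-C$ clusters. Counting centers shows that $r_c=2$ on $\mathcal D$, and that no center is left over.

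The clusters outside $\mathcal D$ are recovered, by Lemma 3.3 b) and c). They account for all of the bound (6), so $J_c\to0$ for $c\in\mathcal D$. By Lemma 3.4, these clusters are lost.

c) Place at least two centers on each $\mu_c$, and none elsewhere. Lemma 3.3 d) gives $\sum_cJ_c=O(\lambda)$, so Lemma 3.4 applies to every cluster. ∎

### D.2 Proof of Theorem 5.2

**Step 1: the doubled clusters cost $O(\lambda)$.** Keep the recovered clusters and their centers fixed. For each $c\in\mathcal D$, move both centers to $\mu_c$ and set $\beta_a=b_a$ on $\mathcal G_c$. The recovered arms have zero penalty before and after, so their costs do not change. By minimality and Lemma 3.3 d), $\sum_{c\in\mathcal D}J_c=O(\lambda)$. In particular,
$$\sum_{a\in[N]}P(\beta_a)=O(N/n). \tag{7}$$

**Step 2: the single centers.** Let $\alpha_l$ be the center of a cluster $c\notin\mathcal D$. Move it together with all $\beta_a$, $a\in\mathcal G_c$. Only the penalties of arms in doubled clusters change. By Lemma 3.3 b), those arms are at distance bounded below from $\alpha_l$. Hence the gradient of $P(\beta_a)$ in $\alpha_l$ has norm $O(P(\beta_a))$. Stationarity and (7) give
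$$\sum_{\mathcal G_c}H_a(\alpha_l-b_a)=O(\lambda N/n),$$
that is, $\alpha_l=\mu_c^{\rm or}+O(\lambda/n)$.

**Step 3: reduction to two centers.** Fix $c\in\mathcal D$. Put $U=\sqrt n(u-\mu_c)$, $V=\sqrt n(v-\mu_c)$, and $\zeta_a=\sqrt n(\beta_a-\mu_c)$ for all $a\in[N]$. Let $D(\beta)$ be the product of the distances from $\beta$ to the other $L-2$ centers. Write $D_a=D(\beta_a)$ and $D_*=D(\mu_c)$.

On a fixed neighborhood of $\mu_c$, the function $D$ is smooth with bounded gradient, and $D_*$ has a positive limit. By Lemma 3.3 b), uniformly on $\mathcal G_c$,
$$D_a=D_*+O(\|\beta_a-\mu_c\|)=D_*+o(1). \tag{8}$$
Arms outside $\mathcal G_c$ are at distance bounded below from $u$ and $v$. For them, (7) and Lemma 3.3 b) give
$$\sum_{a\notin\mathcal G_c}D_a=O(N/n),\qquad\max_{a\notin\mathcal G_c}\|\zeta_a\|=O(\sqrt n). \tag{9}$$

Let $\nu$ be the probability measure that gives $\zeta_a$ mass proportional to $D_a$. With all other variables fixed, $Q$ is a constant plus a positive multiple of $F_\nu(U,V)$. So $(U,V)$ is a global minimizer of $F_\nu$.

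By (8), (9) and Lemma 3.4 a), $\nu$ converges weakly to $\nu_c=\mathcal N(0,\Omega_c)$, and its mean tends to zero. The map $z\mapsto\hat z\hat z^\top$ is bounded, and it is continuous away from the origin. Hence $S(\nu)\to S(\nu_c)$.

**Step 4: part a).** Eventually $s(\nu)<1/2$. The matrix $S(\nu_c)$ is positive definite, and $q\ge3$ by Lemma 4.3, so eventually $\nu$ is not carried by a line. By Theorem 4.2, both $U$ and $V$ equal the mean of $\nu$. Thus $u=v$ and $\sum_aD_a(\beta_a-u)=0$. Using (9), Lemma 3.4 a) and $U\to0$, we obtain
$$\sum_{\mathcal G_c}D_a(\beta_a-u)=O(N/n),\qquad\sum_{\mathcal G_c}\|\beta_a-u\|^2=O(N/n). \tag{10}$$

Near $\mu_c$ we now have $P(\beta)=\|\beta-u\|^2D(\beta)$, which is smooth. Stationarity in $\beta_a$ reads
$$H_a(b_a-\beta_a)=2\lambda D_a(\beta_a-u)+\lambda\|\beta_a-u\|^2\nabla D(\beta_a). \tag{11}$$
So $\beta_a=u$ implies $b_a=u$. Summing (11) and using (10) gives $\sum_{\mathcal G_c}H_a(b_a-\beta_a)=O(\lambda N/n)$.

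Next, (R3) and (8) give $\sum_{\mathcal G_c}\|H_a-(D_a/D_*)H\|^2=O(N/n)$. By (10) and Cauchy–Schwarz,
$$\sum_{\mathcal G_c}H_a(\beta_a-u)=\sum_{\mathcal G_c}\Big(H_a-\frac{D_a}{D_*}H\Big)(\beta_a-u)+O(N/n)=O(N/n).$$
Adding the two sums gives $\sum_{\mathcal G_c}H_a(b_a-u)=O(N/n)$. Hence $u=\mu_c^{\rm or}+O(1/n)$.

**Step 5: part b).** By (7) and (8), $\sum_{\mathcal G_c}\|\zeta_a-U\|\|\zeta_a-V\|=O(N)$. Each arm supplied by Lemma 3.4 c) contributes at least $\eta(\max\{\|U\|,\|V\|\}-M)$ to this sum. So $(U,V)$ is bounded.

On bounded sets, the arms outside $\mathcal G_c$ contribute $O(n^{-1/2})$ to $F_\nu-F_\nu(0,0)$, by (9). Lemma 3.4 a), (8) and Fact A.1 then show that
$$F_\nu-F_\nu(0,0)\to F_{\nu_c}-F_{\nu_c}(0,0)$$
locally uniformly. Every limit point of $(U,V)$ therefore minimizes $F_{\nu_c}$. The set of these minimizers is compact by Fact A.2, and it misses the diagonal by Theorem 4.2. This proves b). ∎

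### D.3 Proof of Theorem 5.3

**Part a).** By Fact A.2, $\kappa_c$ is positive and is attained at some $(U_{c,l})_{l\le r}$. Consider the trial point with $\beta_a=b_a$, centers $\mu_c+U_{c,l}/\sqrt n$, and any $j$ further fixed centers. Regularity and Fact A.1 give
$$\limsup\ n^{r/2}Q/\lambda\le\inf\Psi. \tag{12}$$
Since $r\ge2$, every $J_c$ tends to zero, and Lemma 3.4 applies to every cluster.

The arms of $\mathcal G_c$ supplied by Lemma 3.4 c) have $P(\beta_a)$ at least a constant times $n^{-r_c/2}$. So (12) forces $r_c\ge r$. For each $c$, select $r$ centers that converge to $\mu_c$. Let $\gamma_1,\dots,\gamma_j$ be the limits of the remaining centers.

Call $c$ *free* if $\mu_c$ is none of the $\gamma_l$. A free cluster exists because $j<C$. Let $c$ be free. If some $\gamma_l$ were infinite, then $n^{r/2}P(\beta_a)$ would tend to infinity on the same arms, contradicting (12). The same would happen along a subsequence if a selected center of $c$ had $\sqrt n(\alpha_l-\mu_c)$ unbounded. So all $\gamma_l$ are finite, and we may assume that these $r$ rescaled centers converge to some $U_1^*,\dots,U_r^*$.

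The function $\zeta\mapsto n^{r/2}P(\mu_c+\zeta/\sqrt n)$ now converges locally uniformly. Fact A.1 gives
$$\liminf\frac{n^{r/2}}N\sum_{\mathcal G_c}P(\beta_a)\ \ge\ \frac{\mathbb E\prod_{l\le r}\|Z_c-U_l^*\|}{\kappa_c}\;A_c\prod_{l\le j}\|\mu_c-\gamma_l\|. \tag{13}$$
The fraction is at least $1$, and clusters that are not free contribute zero to $\Psi(\gamma)$. Comparing with (12) gives $\Psi(\gamma)\le\inf\Psi$, as required.

**Part b).** For $r=2$, this follows from Theorem 5.2 a) and Lemma 4.3. Let $r\ge3$. Since $j=0$, every cluster is free, and (12) and (13) show that $U^*$ attains $\kappa_c$.

We claim that $U^*=0$. The function $\log\|x\|$ has Laplacian $(q-2)/\|x\|^2>0$, so it is strictly subharmonic. Condition on $\|Z_c\|=t$. By rotation invariance, the conditional mean of $\log\|Z_c-U_l^*\|$ equals the mean of $\log\|x\|$ over a sphere of radius $\|U_l^*\|$ centered at a point of norm $t$. It therefore exceeds $\log t$ unless $U_l^*=0$. By Jensen's inequality,
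$$\mathbb E\Big[\prod_l\|Z_c-U_l^*\|\ \Big|\ \|Z_c\|=t\Big]\ge t^r,$$
with strict inequality unless $U^*=0$. This proves the claim.

Let $U_1,\dots,U_r$ be the rescaled centers of $c$, and let $\bar U$ be their average. All of them tend to zero. Put $\delta_l=U_l-\bar U$ and $\delta^2=\sum_l\|\delta_l\|^2$. Suppose that $\delta>0$ along a subsequence. For all $x$,
$$\prod_l\|x-\delta_l\|-\|x\|^r=\tfrac12\|x\|^{r-2}\sum_l\big(\|\delta_l\|^2-2(\hat x^\top\delta_l)^2\big)+O\big(\delta^3\|x\|^{r-3}+\delta^r\big). \tag{14}$$
For $\|x\|\ge2\delta$, this follows by expanding $\sum_l\log\|x-\delta_l\|$ to second order and using $\sum_l\delta_l=0$. For $\|x\|<2\delta$, every term is $O(\delta^r)$.

Replace the $r$ centers by their average. This lowers $n^{r/2}Q/\lambda$ by
$$\frac1N\sum_aD_a\Big(\prod_l\|x_a-\delta_l\|-\|x_a\|^r\Big), \tag{15}$$
where $x_a=\sqrt n(\beta_a-\mu_c)-\bar U$, and $D_a$ is the product of the distances from $\beta_a$ to the other $L-r$ centers.

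Outside $\mathcal G_c$, Lemma 3.3 b) gives $\|x_a\|\asymp\sqrt n$, and (12) gives $\frac1N\sum_{a\notin\mathcal G_c}D_a=O(n^{-r/2})$. By (14), these arms contribute $O(\delta^2/n)$ to (15).

On $\mathcal G_c$, the $D_a$ converge uniformly to some $D_\infty>0$. Since $\delta\to0$, (12) also gives $\sum_{\mathcal G_c}\|x_a\|^r=O(N)$, so lower powers of $\|x_a\|$ are uniformly integrable. By (14), Fact A.1 and spherical symmetry, (15) equals
$$\Big(\tfrac12\,p_cD_\infty\big(1-\tfrac2q\big)\,\mathbb E\|Z_c\|^{r-2}+o(1)\Big)\delta^2 .$$
This is eventually positive, contradicting minimality. Hence $\delta=0$ eventually. ∎

### D.4 Proof of Theorem 5.4

Put $\bar w=\sum_{c<C}w_c$, and for $c<C$ put
$$E_c=\bar w-w_c+\tau P_0\|\mu_C-\mu_c\| .$$
One center on each true parameter gives $\limsup nQ\le\bar w$, by Lemma 3.3 d). Alternatively, move the last center from $\mu_C$ to $\mu_c$, and set $\beta_a=b_a$ on $\mathcal G_c\cup\mathcal G_C$. This gives $\limsup nQ\le E_c$. Thus
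$$\limsup nQ\le\min\{\bar w,E_1,\dots,E_{C-1}\}. \tag{16}$$

As in Section D.1, every $c<C$ has $r_c\ge1$, and Lemma 3.3 c) applies to those with $r_c=1$. Select one center for each $c<C$, and let $\gamma$ be the limit of the remaining center. Lemma 3.3 a) and c) give the following bounds.

- If $\gamma=\mu_C$, then $\liminf nQ\ge\bar w$.
- If $\gamma=\mu_c$ with $c<C$, then $\liminf(nQ-J_c)\ge E_c$.
- Otherwise $\liminf nQ\ge\bar w$, and the inequality is strict if $\tau>0$.

Suppose $\tau>\tau^*$. Then $\tau>0$ and every $E_c>\bar w$, so (16) forces $\gamma=\mu_C$. The large clusters then have zero penalty. Moving the last center and all $\beta_a$, $a\in\mathcal G_C$, to $\mu_C$ leaves their costs unchanged. By minimality, $\sum_{\mathcal G_C}f_a=O(N_C\varepsilon^2)$. Since $\varepsilon^2=o(\lambda^2)$, Lemma 3.3 c) applies to cluster $C$ as well. All clusters are recovered.

Suppose $\tau<\tau^*$. Then the right side of (16) is below $\bar w$, so $\gamma=\mu_c$ for some $c<C$. The second bound and (16) give $J_c\to0$, and cluster $c$ is lost by Lemma 3.4. On $\mathcal G_C$ we have $f_a\le\lambda P(b_a)=O(\lambda)$, so $\beta_a\to\mu_C$ uniformly. No center converges to $\mu_C$, so eventually none of these arms is labeled. ∎

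## E Proofs for Section 6

### E.1 Proof of Proposition 6.1

Let the contexts be uniform on the standard basis $\{e_1,e_2,e_3\}$. Let
$$\mu_1=(\tfrac34,\tfrac14,\tfrac14),\qquad\mu_2=(\tfrac14,\tfrac14,\tfrac14),$$
with half of the arms in each cluster. The reward noise is uniform on $[-\frac14,\frac14]$, and consumption is zero. In each period, with probability $1-o(1)$, some arm of cluster $1$ has context $e_1$. The benchmark therefore earns $(3/4-o(1))T$.

Both matrices $\Omega_c$ are multiples of $I_3$, so $s(\Omega_c)=1/3$. The $b_a$ are almost surely distinct when all $H_a$ are invertible. By Theorem 5.2 a), with probability $1-o(1)$ at most one arm of cluster $1$ is labeled.

Consider a later period on this event. With probability at most $1/3$, a labeled arm of cluster $1$ has context $e_1$, and then we bound the mean reward by $3/4$. Otherwise every labeled arm has mean reward $1/4$.

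Now condition on the past, on the contexts of the labeled arms, and on the learner playing an unlabeled arm with a given context. By symmetry, the played arm is uniform among the unlabeled arms. Its mean reward is thus at most $1/2+o(1)$.

A later period therefore yields at most $\frac13\cdot\frac34+\frac23\cdot\frac12+o(1)=\frac7{12}+o(1)$ in expectation. Each of the first $Nn$ periods yields at most $5/12$. The claim follows from $\frac34-\frac7{12}=\frac16$. ∎

### E.2 Proof of Corollary 6.2

By Theorem 5.1 b) and Lemma 3.3 b), each arm is assigned to a center of its own cluster. So the output refines the true partition. In case a), the two centers of each doubled cluster are equal, and the tie rule sends all of its arms to the same one.

In case b), fix a doubled cluster $c$. Pass to a subsequence along which $(U,V)$ converges to a minimizer $(U^*,V^*)$ of $F_{\nu_c}$, as in Step 5 of Section D.2. Since $U^*\ne V^*$, the points closer to $U^*$ than to $V^*$ form a half-space $\mathcal H$. Both $\mathcal H$ and its complement have positive Gaussian measure, and the boundary is null. By Lemma 3.4 a), both groups are eventually nonempty.

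For a set $\mathcal A$ of arms within one cluster, refitting on $\mathcal A$ instead of using the true parameter lowers $n\cdot\mathrm{RSS}$ by
$$\frac1N\Big(\sum_{\mathcal A}H_az_a\Big)^{\!\top}\Big(\sum_{\mathcal A}H_a\Big)^{-1}\Big(\sum_{\mathcal A}H_az_a\Big)\ge0 .$$
For a whole cluster this tends to zero, by (4). For the arms assigned to $u$, Lemma 3.4 a) shows that it tends to
$$\frac{p_c\,\big\|\mathbb E[Z_c\mathbf 1_{\mathcal H}(Z_c)]\big\|_H^2}{\Pr[Z_c\in\mathcal H]}.$$
This limit is positive, because a centered nondegenerate Gaussian has nonzero mean on every half-space. It is continuous in $(U^*,V^*)$, so it is bounded below on the compact set of minimizers. Hence $\mathrm{RSS}_C-\mathrm{RSS}_L\ge\kappa/n$ for a constant $\kappa>0$.

Finally, $\mathrm{RSS}_C\le k$, so also $\log\mathrm{RSS}_C-\log\mathrm{RSS}_L\ge\kappa/(kn)$. This justifies the statement about information criteria after the corollary. ∎
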